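# Fractional terms in Voronovskaya expansions for bell and squashing type neural network operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known Voronovskaya expansions of non-integer order $\beta$ for the normalized bell and squashing type neural network operators, with window $n^{\alpha-1}$, consist of terms of integer order and a remainder. We study the set of points where this remainder, multiplied by $n^{(1-\alpha)\beta}$, has a finite nonzero limit. Of the base points at which both Caputo derivatives are bounded, at most two lie in this set, and two can. For a function of Hölder class $\beta$ the set has packing dimension zero. In contrast, if $0<\beta<1$ and $0<\gamma<(1-\alpha)\beta/2$, every measurable function is almost everywhere the limit for some function of Hölder class $\gamma$. This exponent is sharp for every activation that is even or piecewise polynomial: at $\gamma=(1-\alpha)\beta/2$ the set has measure zero.

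**2020 AMS Mathematics Subject Classification:** 26A16, 26A33, 41A25, 41A36, 41A60.

**Keywords and Phrases:** neural network operator, fractional Voronovskaya formula, Caputo derivative, critical Hölder exponent, packing dimension.

## 1 Introduction

Neural network operators with a bell-shaped activation go back to Cardaliaguet and Euvrard [4]. Anastassiou proved ordinary and fractional Jackson inequalities for their normalized, compactly supported versions $H_n$ in [1], [2]. In [3, Theorems 14, 15] he obtained the expansion

$$H_n(f)(x)=\sum_{j=0}^{N-1}\frac{f^{(j)}(x)}{j!}H_n\big((\cdot-x)^j\big)(x)+R_n(f,x),\qquad N=\lceil\beta\rceil, \tag{1}$$

with $R_n(f,x)=o(n^{-(1-\alpha)(\beta-\varepsilon)})$ for $0<\varepsilon\le\beta$. Here $0<\alpha<1$ is the parameter of the operator, and the left and right Caputo derivatives of order $\beta$ based at $x$ are assumed bounded. His proof gives $R_n(f,x)=O(n^{-(1-\alpha)\beta})$.

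Every explicit term in (1) has integer order. For $\beta\notin\mathbb N$ the natural improvement would be

$$R_n(f,x)=\big(c(x)+o(1)\big)\,n^{-(1-\alpha)\beta},\qquad c(x)\neq0. \tag{2}$$

We show how far such an improvement is possible.

- Among the points satisfying the hypothesis of [3], at most two satisfy (2), and this is sharp (Theorem 10).
- For $f$ of Hölder class $\beta$, (2) holds only on a set of packing dimension zero (Theorem 11). For even activations and $\beta<1$, no zero-dimensional Hausdorff gauge refines this (Example 12).
- For $\beta<1$ and every Hölder exponent $\gamma<(1-\alpha)\beta/2$, (2) can hold almost everywhere, with an arbitrary measurable coefficient $c$ (Theorem 13).
- For $\beta<1$ and an even or piecewise polynomial activation, the exponent $\gamma=(1-\alpha)\beta/2$ already confines (2) to a null set (Theorem 14).

The last two are the principal results. The factor $1/2$ is arithmetic: the nodes $k/n$ of all the networks with $n\asymp M$, taken together, have typical spacing $M^{-2}$.

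Voronovskaya formulas of integer order for sigmoidal operators are in [7]. The closest earlier work that we know concerns the one-sided quotient $(f(x+h)-f(x))/h^\beta$ of a function of Hölder class $\beta$. If its limit exists almost everywhere, it vanishes almost everywhere [5], and [6, Proposition 1.18] gives a Hausdorff dimension bound. The set where the quotient stays above a positive constant has dimension less than one [13, Theorem 3]. These results do not treat sampled two-sided averages or functions below the class $\beta$.

Several of our tools are classical. Theorem 10 uses the usual estimate for truncated Marchaud derivatives [16, §6], and Theorem 11 is a blow-up argument in the spirit of Furstenberg's microsets. Theorem 13 is an analogue of Luzin's theorem on primitives and uses Möbius inversion of Riemann sums, see [14]. Theorem 14 uses the description of Farey fractions by planar lattices, see [12], a logarithmic derivative estimate of the type in [11], and the annihilation of ridge functions by finite differences.

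## 2 Background

**Definition 1** *An activation is a function $b:\mathbb R\to[0,\infty)$ of bounded variation which is positive on $(-T,T)$, vanishes outside $[-T,T]$, and has integral $1$. Fix $0<\alpha<1$. Put $h_y=y^{\alpha-1}$ for real $y>0$, $b_h(t)=h^{-1}b(t/h)$, and*

$$H_n(f)(x)=\frac{\sum_{|k|\le n^2}f(k/n)\,b_{h_n}(x-k/n)}{\sum_{|k|\le n^2}b_{h_n}(x-k/n)}.$$

Up to a constant factor, every centered bell-shaped function and every squashing function with support $[-T,T]$ is an activation. So both operators of [3] are covered. "Piecewise polynomial" will mean with finitely many pieces. For $n\ge T+|x|$ the sums may be extended over $\mathbb Z$.

For a compactly supported $g$ of bounded variation and real $q>0$ we have

$$\Big|\frac1q\sum_{p\in\mathbb Z}g(p/q)-\int g\Big|\le\frac{\operatorname{Var}g}{q}. \tag{3}$$

Throughout, $\beta>0$ is not an integer and $N=\lceil\beta\rceil$. We write $f\in\Lambda^\beta$ if $f\in C^{N-1}(\mathbb R)$ and $f^{(N-1)}$ is locally Hölder of order $\beta-N+1$.

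**Definition 2** *For $f\in C^{N-1}(\mathbb R)$ define $R_n(f,x)$ by (1). Let $V_\beta(f)$ be the set of $x$ at which $h_n^{-\beta}R_n(f,x)$ has a finite nonzero limit. Put*

$$r_x(t)=f(x+t)-\sum_{j<N}\frac{f^{(j)}(x)}{j!}t^j,\qquad W_hf(x)=h^{-\beta}\int r_x(-ht)\,b(t)\,dt.$$

By (3), uniformly for bounded $x$,

$$R_n(f,x)=\big(1+O(n^{-\alpha})\big)U_nf(x),\qquad U_nf(x):=\frac1n\sum_k r_x\Big(\frac kn-x\Big)b_{h_n}\Big(x-\frac kn\Big). \tag{4}$$

When $\beta<1$ we write $\theta=(1-\alpha)\beta$. In this case $h_n^{-\beta}R_n(f,\cdot)=n^\theta(H_nf-f)$ and $W_hf=h^{-\beta}(b_h*f-f)$.

**Definition 3** *If $f^{(N-1)}$ is locally absolutely continuous, the Caputo derivatives based at $x$ are*

$$D_{*x}^\beta f(t)=\frac1{\Gamma(N-\beta)}\int_x^t(t-s)^{N-\beta-1}f^{(N)}(s)\,ds,\qquad t\ge x,$$

$$D_{x-}^\beta f(t)=\frac{(-1)^N}{\Gamma(N-\beta)}\int_t^x(s-t)^{N-\beta-1}f^{(N)}(s)\,ds,\qquad t\le x.$$

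The reflection $t\mapsto-t$ exchanges the two derivatives. The fractional Taylor formula [8, p. 54] reads

$$f(t)=\sum_{j<N}\frac{f^{(j)}(x)}{j!}(t-x)^j+\frac1{\Gamma(\beta)}\int_x^t(t-s)^{\beta-1}D_{*x}^\beta f(s)\,ds,\qquad t\ge x. \tag{5}$$

A countable union of sets of upper box dimension at most $s$ has packing dimension at most $s$, and packing dimension dominates Hausdorff dimension [9, Chapter 3]. Lebesgue measure is written $|E|$, and $C$ denotes constants that may change from line to line.

## 3 Preparatory Results

For functions of class $\beta$, sampling has no effect on (2).

**Lemma 4** *Suppose that $f^{(N-1)}$ is Hölder of order $\beta-N+1$ near $x$. Then $h_n^{-\beta}R_n(f,x)\to c$ if and only if $W_hf(x)\to c$ as $h\to0+$.*

**Proof.** For small $h$, the functions $\rho_h(t)=h^{-\beta}r_x(-ht)$ are uniformly bounded and equicontinuous on $[-T,T]$. The number $h_n^{-\beta}U_nf(x)$ is a Riemann sum of mesh $n^{-\alpha}$ for $\int\rho_{h_n}b$, so it equals $W_{h_n}f(x)+o(1)$. For $h_{n+1}\le h\le h_n$ we have $\rho_h(t)=(h_n/h)^\beta\rho_{h_n}(th/h_n)$, hence $W_hf(x)=W_{h_n}f(x)+o(1)$. Now use (4). ■

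Let $\mathcal F$ be the class of $g\in C^{N-1}(\mathbb R)$ with $|g^{(N-1)}(s)-g^{(N-1)}(t)|\le|s-t|^{\beta-N+1}$ for all $s,t$. Define $\Theta$, $a_i$ and $\psi$ by

$$\Theta(s)=\prod_{j=0}^{N-1}(2^s-2^j)=\sum_{i=0}^Na_i2^{is},\qquad \psi=\sum_{i=0}^Na_ib_{2^i}.$$

The moments of $\psi$ of orders $0,\dots,N-1$ vanish. With $\psi_h(t)=h^{-1}\psi(t/h)$, and $r_x$ formed from $g$, it follows that

$$(\psi_h*g)(x)=\sum_ia_i(2^ih)^\beta W_{2^ih}g(x),\qquad(\psi_h*g)'(x)=\frac1h\int r_x(-ht)\,d\psi(t). \tag{6}$$

**Lemma 5** *There are no $g\in\mathcal F$ and $c\ne0$ such that $W_hg(x)=c$ and $(\psi_h*g)'(x)=0$ for all $h>0$ and both $x=0,1$.*

**Proof.** Suppose there are. The functions $u_x(h)=h^{-\beta}r_x(-h)$ and $v_x(h)=h^{-\beta}r_x(h)$ are bounded and continuous on $(0,\infty)$. A finite measure $\mu$ on $(0,\infty)$ acts on them by $(\mu u)(h)=\int u(ht)\,d\mu(t)$. These operators are convolutions in the variable $\log h$, with symbols $\hat\mu(\tau)=\int t^{i\tau}d\mu(t)$.

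Restrict $|t|^\beta b(t)\,dt$ and $|t|^\beta d\psi(t)$ to $\pm t>0$, and let $\mu_\pm$ and $\nu_\pm$ be their images under $t\mapsto|t|$. The hypotheses say

$$\mu_+u_x+\mu_-v_x=c,\qquad\nu_+u_x+\nu_-v_x=0.$$

Thus $D=\mu_+\nu_--\mu_-\nu_+$ satisfies

$$Du_0=Du_1=c\,\hat\nu_-(0). \tag{7}$$

Put $m_\pm(s)=\int_0^Tt^sb(\pm t)\,dt>0$ for $s>-1$. Integration by parts gives $\hat\nu_\pm(0)=\mp\beta\Theta(\beta-1)m_\pm(\beta-1)$, which is nonzero because $\beta$ is not an integer. Hence

$$\hat D(0)=\beta\Theta(\beta-1)\big[m_+(\beta)m_-(\beta-1)+m_-(\beta)m_+(\beta-1)\big]\ne0.$$

As $\hat D$ is holomorphic for $|\operatorname{Im}\tau|<\beta$, its real zeros form a discrete set.

Let $u=u_0-u_1$, so that $Du=0$. By [15, Theorem 9.3], if $k\in L^1$, $u\in L^\infty$ and $k*u=0$, then $\hat u$ is supported in the zero set of $\hat k$. Applying this to $D$ smoothed by a Gaussian shows that $u$, as a function of $\log h$, has discrete spectrum. Also $|r_0(t)-r_1(t)|\le2|t|^{N-1}$, so $u(h)\to0$ as $h\to\infty$. The convolution of $u$ with a Schwartz function of compact spectrum is therefore a finite trigonometric sum that tends to zero at $+\infty$, and so it vanishes. Hence $u=0$.

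For $G=g^{(N-1)}$ this gives $G(1-h)-G(-h)=G(1)-G(0)$ for all $h>0$. The constant is zero, since $G$ grows sublinearly. Thus $G$ is bounded on $(-\infty,0]$, and $u_0(h)\to0$ as $h\to\infty$. Then $Du_0(h)\to0$, contradicting (7). ■

For rougher functions, we compare sums with integrals after averaging over $n$. For $0<\delta\le1$, let $\lambda_\delta(t)$ be the length of a shortest nonzero vector of the unimodular lattice

$$\{(n\delta^{1/2},(k-nt)\delta^{-1/2}):n,k\in\mathbb Z\}.$$

**Lemma 6** *(i) On each bounded interval, $1/\lambda_\delta$ is bounded in $L^{3/2}$ uniformly in $\delta$.*

*(ii) For $x\in\mathbb R$ and $1\le M\le M'\le2M$, define a signed measure $\nu$ by*

$$\int g\,d\nu=\sum_{M<n\le M'}\sum_kg\Big(\frac kn\Big)b\Big(\frac{nx-k}{n^\alpha}\Big)-\int_M^{M'}\!\!\int_{\mathbb R}g\Big(\frac zy\Big)b\Big(\frac{yx-z}{y^\alpha}\Big)dz\,dy.$$

*If $I$ is an interval of length $\delta\in[M^{-2},1]$ and $t\in I$, then*

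$$|\nu(I)|\le CM\delta^{1/2}/\lambda_\delta(t),$$

*with $C$ depending only on $b$. For $\delta=M^{-2}$ the same bound holds for the total variation $|\nu|(I)$.*

**Proof.** (i) If $\lambda_\delta(t)<\varepsilon\le1$, then $\operatorname{dist}(nt,\mathbb Z)<\varepsilon\delta^{1/2}$ for some $1\le n<\varepsilon\delta^{-1/2}$. In a unit interval such $t$ have measure at most $2\varepsilon^2$, which suffices.

(ii) Consider a unimodular lattice whose shortest vector has length $\lambda$. By Minkowski's theorem $\lambda\le2$. The lattice lies on parallel lines $1/\lambda$ apart, with spacing $\lambda$ on each line. A convex set in a disc of radius $R\ge1$ meets at most $2R\lambda+1$ of these lines. On each, its number of lattice points is the chord length divided by $\lambda$, up to an error of $1$. The chord length is a unimodal function bounded by $2R$. By (3), the number of lattice points in the set differs from its area by at most

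$$2R\lambda+1+4R/\lambda\le CR/\lambda.$$

The area preserving map $(y,z)\mapsto(y\delta^{1/2},(z-yt)\delta^{-1/2})$ sends the trapezoid $\Omega=\{M<y\le M',\ z/y\in I\}$ into a disc of radius $3M\delta^{1/2}$. So for every convex subset of $\Omega$, the number of integer points differs from the area by at most $CM\delta^{1/2}/\lambda_\delta(t)$.

Write $b$ as a difference of two bounded nonnegative nondecreasing functions, and write each as the integral of the indicators of its level sets. This reduces $\nu(I)$ to the counting errors of the sets $\Omega\cap\{yx-z>sy^\alpha\}$, possibly with $\ge$ in place of $>$. Each such set is convex or has convex complement in $\Omega$. This proves the first bound. For $\delta=M^{-2}$ the area of $\Omega$ is at most $2$, so it contains at most $C/\lambda_\delta(t)$ integer points. This proves the second. ■

The next result is where the exponent $\theta/2$ enters. It holds for every activation.

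**Proposition 7** *Let $0<\beta<1$, and let $f$ be bounded and Hölder of order $\gamma=\theta/2$ on $\mathbb R$. Suppose that $n^\theta(H_nf-f)$ converges uniformly on a compact set $E$ to a bounded function $c$. Let $w:(0,\infty)\to\mathbb C$ satisfy*

$$\sum_{i\in\mathbb Z}\Big(\sup_{[2^i,2^{i+1}]}|w|+\operatorname*{Var}_{[2^i,2^{i+1}]}w\Big)<\infty.$$

*Then, as $\ell\to0+$,*

$$\int_0^\infty w(s)\,W_{\ell s}f\,\frac{ds}s\longrightarrow c\int_0^\infty w(s)\frac{ds}s\qquad\text{in }L^1(E).$$

**Proof.** For $M>0$ and $x\in E$ put

$$Z_M(x)=M^{\theta-1-\alpha}\sup_{M\le M'\le2M}\Big|\int_M^{M'}y^{\alpha-\theta}\big(W_{h_y}f(x)-c(x)\big)dy\Big|.$$

Write $\ell=h_M$, substitute $\ell s=h_y$, and integrate by parts on each interval $[2^iM,2^{i+1}M]$. This gives

$$\Big|\int_0^\infty w(s)\big(W_{\ell s}f(x)-c(x)\big)\frac{ds}s\Big|\le\sum_{i\in\mathbb Z}\varepsilon_iZ_{2^iM}(x), \tag{8}$$

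where the $\varepsilon_i$ are summable and independent of $M$ and $x$. Since $f$ is bounded, $Z_M$ is uniformly bounded for $M\le M_0$, for any fixed $M_0$. It is therefore enough to show that $\|Z_M\|_{L^1(E)}\to0$ as $M\to\infty$.

*Step 1: boundedness.* Let $M$ be large. The measure $\nu$ of Lemma 6 is supported in $[x-T\ell,x+T\ell]$, and

$$\int(f-f(x))\,d\nu=\sum_{M<n\le M'}n^\alpha U_nf(x)-\int_M^{M'}y^{\alpha-\theta}W_{h_y}f(x)\,dy.$$

By (4) and the hypothesis, uniformly on $E$,

$$Z_M(x)\le M^{\theta-1-\alpha}\sup_{M'}\Big|\int(f-f(x))\,d\nu\Big|+o(1). \tag{9}$$

Put $\delta_i=2^iM^{-2}$ and choose $m$ with $\ell\le\delta_m<2\ell$. Let $f_i$ equal $f(p\delta_i)$ on each cell $[p\delta_i,(p+1)\delta_i)$, $p\in\mathbb Z$. Then

$$f-f(x)=(f-f_0)+\sum_{i=0}^{m-1}(f_i-f_{i+1})+(f_m-f(x)).$$

Let $\omega_\delta(t)$ be the oscillation of $f$ on $[t-2\delta,t+2\delta]$ divided by $\delta^\gamma$. It is uniformly bounded. Set $F_i=\omega_{\delta_i}/\lambda_{\delta_i}$ for $i<m$, and $F_m=1/\lambda_{\delta_m}$.

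On a cell $I$ of level $i$, the function $f_i-f_{i+1}$ is a constant of modulus at most $\delta_i^\gamma\omega_{\delta_i}(t)$ for every $t\in I$. Applying Lemma 6 and averaging over $t\in I$, we get

$$\Big|\int_I(f_i-f_{i+1})\,d\nu\Big|\le CM\delta_i^{\gamma-1/2}\int_IF_i(t)\,dt.$$

The same bound with $i=0$ holds for $f-f_0$, by the total variation estimate. With $i=m$ it holds for $f_m-f(x)$, which is $O(\ell^\gamma)$ on the cells that meet the support of $\nu$. Since $\theta=2\gamma$,

$$M^{\theta-1-\alpha}\cdot M\delta_i^{\gamma-1/2}=\ell^{-1}2^{-i(1/2-\gamma)}.$$

Sum over these cells and integrate (9) over $E$. If $E_M$ is the $(T+2)\ell$-neighbourhood of $E$, we obtain

$$\|Z_M\|_{L^1(E)}\le C\sum_{i=0}^m2^{-i(1/2-\gamma)}\int_{E_M}F_i+o(1). \tag{10}$$

This is bounded, by Lemma 6(i) and $\gamma<1/2$.

*Step 2: $\omega_\delta\to0$ in measure on $E$.* Put $g_\ell=\int_1^2b_{\ell s}*f\,ds$. Step 1 and (8) give $\|g_\ell-f\|_{L^1(E)}\le C\ell^\beta$. From

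$$(b_h*f)'(x)=h^{-1}\int\big(f(x-ht)-f(x)\big)\,db(t)$$

we get $|g_\ell'|\le C\ell^{\gamma-1}$. Take $\ell=\delta^{1/2}$. Because $\gamma<\beta/2$, both $\ell^\beta$ and $\delta\ell^{\gamma-1}$ are $o(\delta^\gamma)$. For fixed $s$ we also have $|E\setminus(E-s\delta)|\to0$. Consequently

$$\delta^{-\gamma}\big(f(t+s\delta)-f(t)\big)\to0\quad\text{in measure for }t\in E.$$

These quotients are equicontinuous in $s$, uniformly in $t$ and $\delta$. Taking finite nets in $[-2,2]$ proves the claim.

*Step 3.* Since $E$ is compact, $|E_M\setminus E|\to0$. By Step 2, $\|\omega_{\delta_i}\|_{L^3(E_M)}\to0$ for each fixed $i$. Hölder's inequality and Lemma 6(i) then give $\int_{E_M}F_i\to0$. Dominated convergence in (10) finishes the proof. ■

For an even activation, suitable averages over the scale have compact spectrum. We write $\hat b(\xi)=\int b(t)e^{-i\xi t}dt$.

**Lemma 8** *Let $b$ be even and $0<\beta<1$. There are $C^1$ functions $w_1,w_2:(0,\infty)\to\mathbb C$ such that*

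$$|w_j(s)|+s|w_j'(s)|\le C_as^{-a}\quad\text{for every }0<a<2,\qquad\int_0^\infty w_2(s)s^\beta\frac{ds}s\ne0,$$

*and the functions $g_j(\xi)=\int_0^\infty w_j(s)\big(1-\hat b(s\xi)\big)\frac{ds}s$ satisfy*

$$g_1(\xi)=0\quad(\xi>1),\qquad g_2(\xi)=\xi^2g_1(\xi)\quad(\xi\ge0).$$

**Proof.** The function $m(z)=\int|t|^zb(t)\,dt$ is bounded and holomorphic for $\operatorname{Re}z>-1/2$, and positive for real $z$. We first construct a holomorphic function $B$ on $\operatorname{Re}z<6$, without real zeros, such that

$$|B|\le1,\qquad|B(z)|\le C|m(z)|\quad\text{on }S=\{0\le\operatorname{Re}z\le2\}. \tag{11}$$

We use the standard facts on bounded holomorphic functions in a half-plane [10, Chapter II].

The zeros $z_j$ of $m$ with $-1/4\le\operatorname{Re}z_j\le3$ satisfy $\sum(1+|z_j|^2)^{-1}<\infty$. So they are the zeros of a Blaschke product $B_+$ on $\operatorname{Re}z>-1/2$, and of a Blaschke product $B_-$ on $\operatorname{Re}z<6$. The corresponding factors have moduli

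$$\frac{|z-z_j|}{|z+1+\bar z_j|}\qquad\text{and}\qquad\frac{|z-z_j|}{|z-12+\bar z_j|},$$

so $|B_-|\le|B_+|$ on $S$.

The function $u=\log(\|m\|_\infty|B_+/m|)$ is nonnegative and harmonic for $-1/4<\operatorname{Re}z<3$. Since $m/B_+$ is bounded and not identically zero, $\int u(1+i\tau)(1+\tau^2)^{-1}d\tau<\infty$. Let $v$ be the Poisson integral on $\operatorname{Re}z<6$ with boundary value $u(1+i\tau)$ at $6+i\tau$. By Harnack's inequality there is a constant $A$ such that

$$u(z)\le C\int_{|\tau-\operatorname{Im}z|\le1}u(1+i\tau)\,d\tau\le Av(z),\qquad z\in S.$$

If $\tilde v$ is a harmonic conjugate of $v$, then $B=B_-e^{-A(v+i\tilde v)}$ satisfies (11).

Now put $G_1(z)=B(z)B(z+2)(z-9)^{-6}$ and $G_2(z)=G_1(z-2)$. Both contain the factor $B(z)$. As $b$ is even, for $0<\operatorname{Re}z<2$ we have

$$\Sigma(z):=\int_0^\infty\big(1-\hat b(\xi)\big)\xi^{-z-1}d\xi=\frac{\pi\,m(z)}{2\Gamma(z+1)\sin(\pi z/2)}.$$

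By (11) and Stirling's formula, $G_j/\Sigma$ is holomorphic and $O((1+|z|)^{-7/2})$ in this strip. Define

$$w_j(s)=\frac1{2\pi i}\int_{\operatorname{Re}z=a}\frac{G_j(z)}{\Sigma(z)}s^{-z}dz.$$

The integral is independent of $a\in(0,2)$, which gives the stated bounds. By Mellin inversion, $\int_0^\infty w_2(s)s^{\beta-1}ds=G_2(\beta)/\Sigma(\beta)\neq0$. By Fubini's theorem,

$$g_j(\xi)=\frac1{2\pi i}\int_{\operatorname{Re}z=1}G_j(z)\xi^zdz,\qquad\xi>0.$$

Shifting the line of integration by $2$ gives $g_2=\xi^2g_1$. Moving it to $-\infty$ gives $g_1(\xi)=0$ for $\xi>1$. ■

**Lemma 9** *Let $P_\ell$ be trigonometric polynomials of degree at most $1/\ell$. Suppose that, as $\ell\to0+$, they converge in measure to a finite function on a measurable set $E$ of diameter less than $2\pi$. Then $\ell P_\ell'\to0$ in measure on $E$.*

**Proof.** Let $P\not\equiv0$ have degree at most $n$, and factor $e^{inx}P(x)$ as a polynomial in $z=e^{ix}$. This gives $|P'/P|\le3n+|G(z)|+|G^*(z)|$, where $G$ and $G^*$ are sums of at most $2n$ terms $1/(1-\zeta z)$ with $|\zeta|\le1$. A nonempty sum of this kind has positive real part in the disc, so $|G|^{1/2}\le\sqrt2\operatorname{Re}G^{1/2}$. The mean value property and Fatou's lemma give

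$$\int_0^{2\pi}|P'/P|^{1/2}dx\le Cn^{1/2}. \tag{12}$$

Given $\eta>0$, choose a fixed trigonometric polynomial $P_*$ which is within $\eta$ of the limit function outside a subset of $E$ of measure $\eta$. Apply (12) and Chebyshev's inequality to $P_\ell-P_*$. Outside a subset of $E$ of measure $C\eta^{1/4}+\eta+o(1)$, we obtain

$$\ell|P_\ell'-P_*'|\le\eta^{-1/2}|P_\ell-P_*|\le2\eta^{1/2}.$$

Let $\ell\to0$ and then $\eta\to0$. ■

## 4 Main Results

We begin under the hypothesis of [3].

**Theorem 10** *Let $b$ be any activation, $\beta>0$, $\beta\notin\mathbb N$, and let $f^{(N-1)}$ be locally absolutely continuous. Let $A$ be the set of $x$ for which $D_{*x}^\beta f$ and $D_{x-}^\beta f$ are essentially bounded. Then no point strictly between two points of $A$ belongs to $V_\beta(f)$. In particular $A\cap V_\beta(f)$ has at most two points. For $f=\operatorname{dist}(\cdot,[0,1])^\beta$ it has exactly two.*

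**Proof.** Let $x<y<z$ with $x,z\in A$, and put $g=D_{*x}^\beta f$. By (5), $f^{(N-1)}$ is, up to a constant, a fractional integral of $g$ of order $\beta-N+1$. So Lemma 4 applies at $y$. Put

$$\kappa(v)=(v-1)_+^\beta-\sum_{j<N}\binom\beta j(-1)^jv^{\beta-j},\qquad v>0.$$

This is $O(v^{\beta-N+1})$ at $0$ and $O(v^{\beta-N})$ at infinity. Hence $\int_0^\infty|\kappa(v)|\,dv/v<\infty$.

Formula (5) and its first $N-1$ derivatives at $y$ give

$$r_y(-t)=\frac{t^{\beta-1}}{\Gamma(\beta+1)}\int_0^{y-x}\kappa'(v/t)\,g(y-v)\,dv,\qquad0<t<y-x.$$

Therefore, for $0<t_1<t_2<y-x$,

$$\int_{t_1}^{t_2}\frac{r_y(-t)}{t^{\beta+1}}dt=\frac1{\Gamma(\beta+1)}\int_0^{y-x}\frac{\kappa(v/t_1)-\kappa(v/t_2)}v\,g(y-v)\,dv.$$

The right side is bounded independently of $t_1,t_2$. By reflection, using $D_{z-}^\beta f$, the same holds for $r_y(t)$. Thus, for a small fixed $h_*>0$,

$$\int_\varepsilon^{h_*}W_hf(y)\frac{dh}h=\int b(t)|t|^\beta\int_{\varepsilon|t|}^{h_*|t|}\frac{r_y(-s\operatorname{sgn}t)}{s^{\beta+1}}\,ds\,dt$$

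stays bounded as $\varepsilon\to0$. So $W_hf(y)$ has no nonzero limit, and $y\notin V_\beta(f)$.

For the example and $x\in\{0,1\}$, the two Caputo derivatives are $\Gamma(\beta+1)$ times the indicators of $(1,\infty)$ and $(-\infty,0)$. For small $h$, the numbers $W_hf(0)$ and $W_hf(1)$ equal $\int_0^Tt^\beta b(\pm t)\,dt>0$. ■

In particular, $\varepsilon=0$ is not admissible in the expansions of [3]. We now drop the assumption on the Caputo derivatives.

**Theorem 11** *Let $b$ be any activation, $\beta>0$, $\beta\notin\mathbb N$, and $f\in\Lambda^\beta$. Then $V_\beta(f)$ has packing dimension zero.*

**Proof.** The assertion is local, so we may assume $f\in\mathcal F$. The numbers $W_hg(x)$, $g\in\mathcal F$, are uniformly bounded and do not change when a polynomial of degree less than $N$ is added to $g$. Modulo these polynomials, $\mathcal F$ is compact for locally uniform convergence of the derivatives of orders $0,\dots,N-1$. Moreover, for $d>0$,

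$$g=d^{-\beta}f(x_0+d\,\cdot)\quad\text{satisfies}\quad g\in\mathcal F,\quad W_hg(x)=W_{dh}f(x_0+dx). \tag{13}$$

Fix $c_0>0$. There is $\varepsilon\in(0,1/2)$ for which the following is impossible:

$$g\in\mathcal F,\quad|c|\ge c_0,\quad0<a,a'\le\varepsilon,\quad W_hg=c\ \text{ on }\{0,a,1-a',1\}\ \text{ for all }h>0.$$

Indeed, in this situation (6) and Rolle's theorem give zeros of $(\psi_h*g)'$ in $(0,a)$ and in $(1-a',1)$. If it occurred for arbitrarily small $\varepsilon$, a limit function would contradict Lemma 5.

Choose integers $B\ge1+1/\varepsilon$, $L>B$ and $k\ge1$. By compactness again, there is $\eta>0$ for which the following is also impossible:

$$g\in\mathcal F,\quad|c|\ge c_0,\quad L^{-k}\le a,a'\le\varepsilon,\quad|W_hg-c|\le\eta\ \text{ on }\{0,a,1-a',1\}\ \text{ for }0<h\le1/\eta. \tag{14}$$

By Lemma 4, the points of $V_\beta(f)$ whose limit has modulus greater than $c_0$ are covered by the countably many sets

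$$E=\{x\in[-m,m]:|W_hf(x)-c|\le\eta\text{ for }0<h\le1/m\},\qquad m\in\mathbb N,\ c\in\mathbb Q,\ |c|\ge c_0.$$

Fix one of them. For an $L$-adic interval $I$ with $|I|\le\eta/m$, count its descendants of generation $j$ that meet $E$. Let $n_j$ be the maximum over $I$, so that $n_0\le1$. We claim that

$$n_j\le Bn_{j-1}+2L,\qquad1\le j\le k.$$

A child of $I$ containing at least three of the counted intervals contains two points of $E$ at distance between $L^{-k}|I|$ and $|I|/L$. If more than $B$ children did so, the outermost two would be at least $|I|/(\varepsilon L)$ apart. Their four points, rescaled by (13), would satisfy (14). This proves the claim.

It follows that $n_k\le3LB^k$, so $E$ has upper box dimension at most

$$\frac{\log(3LB^k)}{k\log L}.$$

The same number bounds the packing dimension of the part of $V_\beta(f)$ under consideration. Let $k\to\infty$, then $L\to\infty$, and finally take the union over $c_0=1,\frac12,\frac13,\dots$. ■

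The next example shows that this conclusion is optimal.

**Example 12** *Let $b$ be even and $0<\beta<1$. Let $\ell_0=1$, and let the ratios $\ell_k/\ell_{k-1}\in(0,1/100]$ tend to zero. There is $f\in\Lambda^\beta$ such that $V_\beta(f)$ contains the Cantor set $E=\{\sum_{k\ge1}\pm\ell_k\}$. If $\phi$ is a gauge with $\phi(t)/t^s\to\infty$ as $t\to0$ for every $s>0$, the $\ell_k$ can be chosen so that $E$ has positive Hausdorff $\phi$-measure.*

**Proof.** Define a continuous even function $G$ by $G(t)=(1-|t|)^\beta$ on $[-1,1]$ and $G(t)=2(t-1)^\beta-G(t-2)$ for $t>1$. Then $G(t)=|t-1|^\beta$ on $[0,2]$, and

$$G(x+t)+G(x-t)-2G(x)=2|t|^\beta,\qquad x=\pm1,\ t\in\mathbb R. \tag{15}$$

For $u(t)=G(t)-|t|^\beta$, the sum $u(t)+u(t-2)$ and its derivative are $O(t^{\beta-2})$ as $t\to\infty$. Summing over steps of length $2$ shows that $u$ is bounded and Hölder of order $\beta$ on $\mathbb R$.

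Let $\chi$ be Lipschitz, equal to $1$ on $[-\frac14,\frac14]$ and to $0$ outside $(-\frac12,\frac12)$. The functions $u_k(t)=\ell_k^\beta u(t/\ell_k)\chi(t/\ell_{k-1})$ have uniformly bounded Hölder constants. Put

$$Y_k=\Big\{\sum_{j=1}^{k-1}\pm\ell_j\Big\},\qquad f_0(t)=|t|^\beta,\qquad f_k=f_{k-1}+\sum_{y\in Y_k}u_k(\cdot-y).$$

The points of $Y_k$ are at least $2\ell_{k-1}$ apart. By induction, for $y\in Y_k$,

$$f_k(y+t)=|t|^\beta+u_k(t)\quad(|t|\le\ell_{k-1}),\qquad f_k(y+t)=\ell_k^\beta G(t/\ell_k)\quad(|t|\le\ell_{k-1}/4). \tag{16}$$

The limit $f$ satisfies $\|f-f_k\|_\infty\le C\ell_{k+1}^\beta$.

Given two points at distance $d>0$, take the largest $k$ such that $\ell_{k-1}\ge2d$ and one of the points is within $\ell_{k-1}/2$ of $Y_k$. Take $k=0$ if there is none. By (16), the increment of $f_k$ between the points is $O(d^\beta)$. The later terms with $\ell_{j-1}\ge2d$ vanish at both points, and the remaining terms have sum $O(d^\beta)$. So $f\in\Lambda^\beta$.

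Let $x\in E$ and $\sqrt{\ell_k\ell_{k+1}}\le t\le\sqrt{\ell_{k-1}\ell_k}$. Then $x=y\pm\ell_k+O(\ell_{k+1})$ for some $y\in Y_k$. By (15) and (16),

$$f(x+t)+f(x-t)-2f(x)=2t^\beta+O(\ell_{k+1}^\beta)=(2+o(1))t^\beta.$$

As $b$ is even, $W_hf(x)\to\int|t|^\beta b(t)\,dt>0$. Lemma 4 gives $x\in V_\beta(f)$.

Finally take $\ell_k=e^{-kA_k}$, where $A_k\ge5$ increases to infinity so slowly that $\phi(\ell_k)\ge2^{-k}$ for large $k$. The uniform measure on $E$ gives mass at most $2^{1-k}\le2\phi(d)$ to any set of diameter $d\in[\ell_k,\ell_{k-1})$. The mass distribution principle completes the proof. ■

Below the exponent $\theta/2$ the coefficient in (2) can be prescribed freely.

**Theorem 13** *Let $0<\beta<1$, $\theta=(1-\alpha)\beta$ and $0<\gamma<\theta/2$. For every measurable $c:\mathbb R\to\mathbb R$ there is a bounded function $f$, Hölder of order $\gamma$ on $\mathbb R$, such that for every activation*

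$$\lim_{n\to\infty}n^\theta\big(H_n(f)(x)-f(x)\big)=c(x)\qquad\text{for almost every }x.$$

**Proof.** Let $\varphi$, $\mu$ and $d(n)$ denote the Euler, Möbius and divisor functions. Recall that $d(n)=n^{o(1)}$. With the product taken over primes, put

$$a_q=\frac1{\varphi(q)}\sum_{e\mid q}\mu(e)\Big(\frac qe\Big)^{1-\theta}=q^{-\theta}\prod_{p\mid q}\frac{1-p^{\theta-1}}{1-p^{-1}}.$$

Then

$$0<a_q\le q^{-\theta},\qquad\sum_{q\mid n}\varphi(q)a_q=n^{1-\theta}. \tag{17}$$

*The construction.* Choose $\varepsilon>0$ so small that

$$\kappa:=(1-\alpha)(1+2\varepsilon)<1,\qquad\tau:=2+4\varepsilon<\theta/\gamma.$$

Choose functions $c_j\to c$ almost everywhere, with $|c_j|\le j$ and Lipschitz constant at most $j$. They are obtained by repeating the terms of any sequence of bounded Lipschitz functions that starts with $0$ and converges to $c$ almost everywhere.

For $j\ge1$ write $Q=2^j$. Let $\Pi_j(t)=j^2$ if the fractional part of $Q^\kappa t$ is less than $j^{-2}$, and $\Pi_j(t)=0$ otherwise. This function has period $Q^{-\kappa}$ and mean $1$.

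At each reduced fraction $p/q$ with $Q\le q<2Q$, place a triangular spike of half-width $Q^{-\tau}/8$ and signed height $a_qc_j(p/q)\Pi_j(p/q)$. These fractions are more than $1/(4Q^2)$ apart, so the spikes are disjoint. Their sum $f_j$ is bounded by $j^3Q^{-\theta}$, and its Hölder constant of order $\gamma$ is at most $Cj^3Q^{\tau\gamma-\theta}$. Hence $f=\sum_jf_j$ is bounded and Hölder of order $\gamma$.

*The values at the nodes.* Put $\delta_j=j^{-2}Q^{-\kappa}$. The $\delta_j$-neighbourhood of $\operatorname{supp}f_j$ has measure $O(j^{-2})$ in every unit interval. By the Borel–Cantelli lemma, for almost every $x$ there is $j_0$ with

$$\operatorname{dist}(x,\operatorname{supp}f_j)\ge\delta_j\qquad(j\ge j_0).$$

Fix such an $x$, for which also $c_j(x)\to c(x)$. The Lipschitz function $\sum_{j<j_0}f_j$ contributes $O(h_n)=o(n^{-\theta})$ to the error. It remains to treat $\tilde f=\sum_{j\ge j_0}f_j$, which vanishes at $x$.

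Suppose $j\ge j_0$ and $f_j$ is not identically zero on $[x-Th_n,x+Th_n]$. Then $\delta_j\le Th_n$. For large $n$ this forces $j$ to be large, and it implies

$$n\le Q^{1+3\varepsilon},\qquad Qh_n\ge1. \tag{18}$$

A node $k/n$ different from the centre of a spike of $f_j$ is at distance at least $1/(2Qn)>Q^{-\tau}/8$ from that centre. So the nodes in the window meet the spikes of $\tilde f$ only at their centres. Grouping the nodes by reduced denominator gives

$$U_n\tilde f(x)=\frac1n\sum_{q\mid n,\ q\ge2^{j_0}}a_qS_q,\qquad S_q=\sum_{(p,q)=1}g_q(p/q),$$

where $g_q(t)=c_j(t)\Pi_j(t)b_{h_n}(x-t)$ and $2^j\le q<2^{j+1}$.

*Small divisors.* Put $n_*=n^{1/(1+\varepsilon)}$. If $S_q\ne0$, then (18) holds, and so $|S_q|\le Cj^3q$. The divisors $q<n_*$ therefore contribute at most

$$Cn^{-1}d(n)(\log n)^3n_*^{1-\theta}=o(n^{-\theta}).$$

Likewise they contribute $o(n^{1-\theta})$ to the sum in (17).

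*Large divisors.* For $n_*\le q\le n$, the product $Q^\kappa h_n$ exceeds a fixed positive power of $n$. Hence $\operatorname{Var}g_q\le Cj^3q^\kappa$. Möbius inversion and (3) give

$$S_q=\sum_{e\mid q}\mu(e)\sum_{p\in\mathbb Z}g_q(pe/q)=\varphi(q)\int g_q+O\big(d(q)j^3q^\kappa\big).$$

Since $\theta<\kappa<1$, the error terms contribute at most $n^{-\theta+\kappa-1+o(1)}=o(n^{-\theta})$ to $U_n\tilde f(x)$.

The function $\Pi_j-1$ has a primitive bounded by $Q^{-\kappa}$. Replacing $c_j(t)$ by $c_j(x)$ and integrating by parts, we find

$$\int g_q=c_j(x)+O(j^3h_n)+O\big(j/(Q^\kappa h_n)\big)=c(x)+o(1),$$

uniformly for $n_*\le q\le n$. The weights in (17) are positive, so $U_n\tilde f(x)=(c(x)+o(1))n^{-\theta}$. Now apply (4). ■

The matching impossibility result includes the endpoint.

**Theorem 14** *Let the activation be even or piecewise polynomial. Let $0<\beta<1$, $\theta=(1-\alpha)\beta$ and $f\in\Lambda^{\theta/2}$. Then $V_\beta(f)$ has measure zero.*

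**Proof.** The set $V_\beta(f)$ is Borel. If it has positive measure, Egorov's theorem gives a compact set $E$ of positive measure and diameter less than $1$, on which $n^\theta(H_nf-f)$ converges uniformly to a bounded function $c$ without zeros. Changing $f$ outside a neighbourhood of $E$, we may assume that it is $2\pi$-periodic. Proposition 7 then applies.

*The even case.* With $w_1,w_2$ from Lemma 8, put

$$P_{j,\ell}=\int_0^\infty s^\beta w_j(s)W_{\ell s}f\,\frac{ds}s=\ell^{-\beta}\int_0^\infty w_j(s)(b_{\ell s}*f-f)\frac{ds}s.$$

The integrals converge absolutely and uniformly, because $|b_h*f-f|\le C\min(1,h^{\theta/2})$. The weights $s^\beta w_j(s)$ satisfy the condition of Proposition 7: use $a=\beta/2$ for $s\le1$ and $a=1$ for $s\ge1$. So both families converge in $L^1(E)$, and the limit of $P_{2,\ell}$ is a nonzero multiple of $c$.

The $k$-th Fourier coefficient of $P_{j,\ell}$ is $-\ell^{-\beta}g_j(\ell|k|)\hat f(k)$. Hence $P_{1,\ell}$ is a trigonometric polynomial of degree at most $1/\ell$, and

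$$P_{2,\ell}=-\ell^2P_{1,\ell}''.$$

Two applications of Lemma 9 show that $P_{2,\ell}\to0$ in measure on $E$. This is a contradiction.

*The piecewise polynomial case.* Let $b$ have degree at most $d$ and knots $t_1,\dots,t_r$, including $\pm T$. Put $t_0=0$, and choose $F$ with $F^{(d+1)}=f$. Repeated integration by parts shows that

$$\Phi(x,h):=h^{d+1+\beta}W_hf(x)=h^{d+1}(b_h*f-f)(x)$$

is a linear combination of $h^{d+1}f(x)$ and the functions $h^jF^{(j)}(x-t_ih)$, $0\le j\le d$. Each of these is a polynomial of degree at most $d+1$ along the lines with one of the directions $(t_i,1)$, $0\le i\le r$. So for every $\ell>0$ the product of forward differences $\prod_{i=0}^r\Delta_{\ell(t_i,1)}^{d+2}$ annihilates $\Phi$.

Write this identity as a finite sum

$$\sum_pe_p\,\Phi(x+\ell\xi_p,h+\ell\eta_p)=0,$$

where $e_p$, $\xi_p$ and $\eta_p\ge0$ do not depend on $\ell$. Set $h=\ell s$, divide by $\ell^{d+1+\beta}$, and integrate:

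$$\sum_pe_p\int_1^2(s+\eta_p)^{d+1+\beta}\,W_{\ell(s+\eta_p)}f(x+\ell\xi_p)\,ds=0.$$

Let $\ell\to0$. By Proposition 7 and the continuity of translation in $L^1$, each term converges in measure on $E$. We obtain, almost everywhere on $E$,

$$c(x)\int_1^2\Delta_1^{(r+1)(d+2)}\big(s^{d+1+\beta}\big)\,ds=0.$$

Since $\beta$ is not an integer, every derivative of $s^{d+1+\beta}$ has a fixed nonzero sign on $(0,\infty)$. The same is then true of the integrand. So $c=0$ almost everywhere on $E$, a contradiction. ■

Theorems 13 and 14 combine as follows.

**Corollary 15** *Let the activation be even or piecewise polynomial, and let $0<\alpha,\beta,\gamma<1$. The following are equivalent:*

*(i) formula (2) holds on a set of positive measure for some $f\in\Lambda^\gamma$;*

*(ii) every measurable $c:\mathbb R\to\mathbb R$ is the almost everywhere limit of $n^{(1-\alpha)\beta}(H_nf-f)$ for some $f\in\Lambda^\gamma$;*

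*(iii) $\gamma<(1-\alpha)\beta/2$.*

**Remark 16** The corollary covers the two examples of activations in [3], the characteristic function and the hat function. For the order $\beta=1/2$ singled out there, the critical exponent is $(1-\alpha)/4$. For an activation that is neither even nor piecewise polynomial, Theorems 11 and 13 place the critical exponent in $[(1-\alpha)\beta/2,\ \beta]$, and we have not determined its exact value.
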